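# Complete Learning through Randomly Timed Belief Updates in Continuous Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Players who rely on a platform's Bayesian estimate of an unknown parameter can settle at a wrong belief that their own play never refutes. We ask whether the platform can prevent this by choosing only *when* it publishes, without looking at the game or the data. For Gaussian noise and equilibrium play, we give one random schedule, with Pareto gaps of tail index $1/2$, that leads to the true parameter almost surely from almost every prior. It does so in all games with countably many fixed points, and in all analytic games whose parameter is identified at the complete information equilibrium. Every deterministic schedule, and every schedule with a lighter Pareto tail, fails in some game with a single wrong fixed point. The positive results follow from a general property of our schedule: an analytic relation among the limiting odds must already hold after finitely many updates.

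## 1. Introduction

A marketplace that estimates demand for its sellers learns from transactions that were guided by its earlier estimates. A navigation service is in the same position with respect to its drivers. Such a loop can stall, because an incorrect estimate may induce exactly the behavior under which the error is invisible. The usual remedy is exploration, but a platform may be unable to dictate actions and unwilling to misreport. It does control how long each estimate stays posted.

Wu, Amin and Ozdaglar (2022), henceforth WAO, model this loop in continuous games. Their platform publishes a Bayesian belief at stages $k_1<k_2<\cdots$, which may be random. They show that global stability is equivalent to the absence of wrong fixed points, and they propose local exploration when such points exist. The update stages play no role in their conditions.

In this article, we ask whether some sequence $(k_t)$, drawn without reference to the game, makes learning complete despite the wrong fixed points. A platform that consults its model could wait until each batch of observations is informative. We show that it need not consult anything. It suffices to take

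$$k_{t+1}-k_t=\lceil (t/U_t)^2\rceil,\qquad U_1,U_2,\dots\ \text{independent and uniform on }(0,1).$$

Earlier work shows that wrong fixed points attract. McLennan (1984) and Harrison, Keskin and Zeevi (2012) establish incomplete learning in pricing. Smith and Sørensen (2000) prove the local stability of confounding beliefs in social learning. For finite bandit problems, Slivkins, Xu and Zuo (2025) show that greedy play fails exactly when a self-confirming "decoy" exists. See also Kaji, Kandori and Yamamoto (2026) on persistent misperception in correctly specified models. Known remedies modify the actions (Harrison et al., 2012), limit the estimator's memory (Keskin and Zeevi, 2018), or add payoff shocks (Wang, 2021). We are not aware of an earlier guarantee based on a game-independent random clock. Our contributions are as follows.

**Limits of beliefs.** Under our schedule, the odds of the surviving parameters almost surely do not converge to an analytic set from outside it (Theorem 1). This holds for every rule by which players respond to announcements.

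**Complete learning.** Under equilibrium play, the truth is learned in every game with countably many fixed points. Continuity is the only regularity required. In analytic games the fixed points may form a continuum. There, identification at the *one* complete information equilibrium replaces WAO's condition on the equilibria of *all* beliefs (Theorem 2).

**Sharpness.** No deterministic schedule has the first of these guarantees, however sparse it is. Neither does any schedule whose gaps are rescaled copies of a variable with a finite square-root moment (Theorem 3). Doubling schedules fail even in polynomial games (Proposition 1).

We borrow two ideas. Ranade and Sahai (2019) showed that the ability to steer $z\mapsto z+uB$ to zero, for a random gain $B$, is governed by the control capacity $\max_r-\mathbb E\log|1+rB|$. In our problem the game acts as the controller, and the schedule determines the law of $B$. Our choice of this law rests on a classical logarithmic integral (see Koosis, 1988).

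Section 2 describes the model. Section 3 states the results, and Section 4 proves the theorems. Section 5 treats identically distributed gaps and strategy updates between announcements. Appendix A contains the remaining proofs.

## 2. Model of Learning Dynamics with Timed Updates

A finite set $I$ of players repeatedly play a game with a compact convex set $Q$ of strategy profiles. The mean payoffs $u_i^s(q)$ are continuous in $q$ and depend on a parameter $s$ in a finite set $S$. The true parameter is $s^*$. We write $[\theta]$ for the support of a belief $\theta\in\Delta(S)$, and $\theta^*$ for the point mass at $s^*$.

In stage $k$ the platform sees the profile $q^k$ and a vector $y^k$, which together determine the realized payoffs. For example, $y^k$ may be the payoff vector or a market price. Throughout, the noise is Gaussian: under $s$, the vector $y^k$ has law $N(m^s(q^k),\Sigma(q^k))$, where $m^s$ and $\Sigma$ are continuous and $\Sigma$ is positive definite. Put

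$$d_s(q)=\Sigma(q)^{-1/2}\big(m^s(q)-m^{s^*}(q)\big),\qquad S^*(q)=\{s:d_s(q)=0\}.$$

Thus $S^*(q)$ consists of the parameters that cannot be distinguished from $s^*$ at $q$.

**Belief update.** A *schedule* is a sequence of independent positive integer gaps $T_t=k_{t+1}-k_t$, independent of the noise, with $k_1=1$. At stage $k_t$ the platform announces the posterior $\theta_t$ given all earlier observations. The prior $\theta_1$ has full support. Let $\mathcal F_t$ be the history at the $t$-th announcement. It includes the draws of the earlier gaps, but not $T_t$.

**Strategy update.** Players choose an $\mathcal F_t$-measurable profile $q_t$ and keep it until the next announcement. This covers best response and no-regret rules that are applied once per announcement. We relax it in Section 5. The log-odds $x_t(s)=\log(\theta_t(s)/\theta_t(s^*))$ then satisfy

$$x_{t+1}(s)=x_t(s)+\sqrt{T_t}\,\langle d_s(q_t),\xi_t\rangle-\tfrac12T_t|d_s(q_t)|^2, \tag{1}$$

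where the $\xi_t$ are independent standard normal vectors, independent of the schedule.

*Equilibrium play* means $q_t=g(\theta_t)$, where $g$ is continuous and $g(\theta)$ is a Nash equilibrium for the payoffs $\sum_s\theta(s)u_i^s$. This is the equilibrium update of Wu, Amin and Ozdaglar (2020) with unit step size. Let $q^*=g(\theta^*)$. The set of *fixed beliefs* is

$$Z=\{\theta:\ s^*\in[\theta]\subseteq S^*(g(\theta))\}.$$

Beliefs converge almost surely to a limit $\bar\theta$ with $\bar\theta(s^*)>0$, and under equilibrium play $\bar\theta\in Z$ (Lemma 1). The set $Z$ does not depend on the schedule. Our question is which of its points are reached.

**Definition 1.** A *Pareto schedule* has gaps $T_t=\lceil \ell_t/U_t^2\rceil$, where the $U_t$ are independent and uniform on $(0,1)$, and the constants $\ell_t\ge1$ satisfy $\sum_t(1+\log\ell_t)/\ell_t<\infty$.

Such a schedule need not be very sparse. For $\ell_t=t^2$ and $\epsilon>0$ we have $\sum_t\mathbb E\min\{1,T_t/t^{4+\epsilon}\}<\infty$. Kronecker's lemma then gives at least $k^{1/4-o(1)}$ announcements by stage $k$.

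## 3. Main Results

### 3.1 Limits of Beliefs

For $B\subseteq S\setminus\{s^*\}$, let $x_t^B=(x_t(s))_{s\in B}$. This vector has a finite limit $\bar x^B$ exactly when $B\subseteq[\bar\theta]$.

**Theorem 1.** *Consider a Pareto schedule and any strategy rule as in Section 2. Let $f$ be real analytic on an open set $O\subseteq\mathbb R^B$. Almost surely, if $B\subseteq[\bar\theta]$, $\bar x^B\in O$ and $f(\bar x^B)=0$, then $f(x_t^B)=0$ for all large $t$.*

To see the mechanism, let $z$ be the displacement of the log-odds from a wrong fixed belief. Up to a drift term, an update multiplies $z$ by $1+u$, where $u$ is symmetric. Small values of $u$ decrease $\log|z|$ on average, which is why wrong fixed beliefs attract. Large values increase it. The two effects balance under the weight $u^{-2}$:

$$\int_0^\infty\log|1-u^2|\,\frac{du}{u^2}=0.$$

A Pareto schedule gives the steps this density, with the smallest ones removed. The game can change their scale, but no scale produces attraction.

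### 3.2 Complete Learning

Call a prior *generic* if, for every $\theta^\dagger\in Z\setminus\{\theta^*\}$, its conditional distribution on $[\theta^\dagger]$ differs from $\theta^\dagger$. When $Z$ is countable, Lebesgue-almost every prior is generic.

Call the game *analytic* if each $d_s\circ g$ is real analytic on the relative interior of every face of $\Delta(S)$. By the implicit function theorem, this holds when $u_i^s,m^s,\Sigma$ are analytic and each $g(\theta)$ is an interior equilibrium at which the first-order conditions have a nonsingular Jacobian.

**Theorem 2.** *Consider a Pareto schedule and equilibrium play.*

*(i) If $Z$ is countable, then $\bar\theta=\theta^*$ almost surely, for every generic prior.*

*(ii) If the game is analytic, then for almost every prior, almost surely,*

$$[\bar\theta]\subseteq S^*(g(\theta))\quad\text{for every belief }\theta\text{ with }[\theta]\subseteq[\bar\theta]. \tag{2}$$

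*In particular $[\bar\theta]\subseteq S^*(q^*)$. If $S^*(q^*)=\{s^*\}$, then $(\theta_t,q_t)\to(\theta^*,q^*)$.*

A fixed belief only has to predict payoffs correctly at its own equilibrium. By (2), the limit belief also predicts them correctly at $q^*$, whether or not $q^*$ is ever played. Some restriction on the game is unavoidable: on an open set of fixed beliefs no information arrives, whatever the schedule.

### 3.3 Schedules That Fail

**Definition 2.** A schedule is *light-tailed* if $\mathbb E\sqrt{T_t}<\infty$ for all $t$ and the variables $R_t=\sqrt{T_t}/\mathbb E\sqrt{T_t}$ are uniformly integrable.

Every deterministic schedule is light-tailed. So is $T_t=\lceil\ell_t\tau_t\rceil$, for arbitrary constants $\ell_t\ge1$ and i.i.d. $\tau_t>0$ with $\mathbb E\sqrt{\tau_t}<\infty$. This includes Definition 1 with $U_t^2$ replaced by $U_t^a$, for any $0\le a<2$.

**Theorem 3.** *For every light-tailed schedule, there is a two-player game with four parameters such that:*

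*(a) every belief has a unique equilibrium, and $S^*(q^*)=\{s^*\}$;*

*(b) $Z=\{\theta^*,\theta^\dagger\}$, with $g(\theta^\dagger)\ne q^*$;*

*(c) from every prior in a nonempty open set, equilibrium play gives $\bar\theta=\theta^\dagger$ with positive probability.*

This game is only claimed to be continuous. For schedules that grow at most geometrically, polynomial payoffs are enough.

**Proposition 1.** *For every $L$, there is a three-parameter game with polynomial payoffs, linear $g$ and $S^*(q^*)=\{s^*\}$ that has the following property. From a nonempty open set of priors, under every schedule with $T_t\le Lk_t$ for all $t$, equilibrium play gives $g(\bar\theta)\ne q^*$ with probability at least $1/2$.*

In that game Theorem 2(ii) applies. Hence polynomially many random announcements succeed where logarithmically many regular ones fail.

### 3.4 Examples

**Example 1 (Cournot competition).** Firms have zero costs and nonbinding capacities. The price is $\alpha^s-\beta^s\sum_iq_i$ plus $N(0,\nu^2)$ noise, where the pairs $(\alpha^s,\beta^s)$ are positive and distinct. The equilibrium is $g_i(\theta)=\mathbb E_\theta\alpha/((|I|+1)\mathbb E_\theta\beta)$, so the game is analytic. The set $Z$ can be a continuum when three demand lines share a point.

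Suppose (2) holds and $s\in[\bar\theta]\setminus\{s^*\}$. Then the demand lines of $s$ and $s^*$ meet at the complete information output of each. Distinct lines meet at most once, so these two outputs agree, as do the prices $\alpha^s/(|I|+1)$ and $\alpha^{s^*}/(|I|+1)$. This forces $s=s^*$, a contradiction. A Pareto schedule therefore identifies demand in every such market, for almost every prior.

WAO's duopoly has $s^*=(2,1)$ and $s=(4,3)$. With $z=x(s)$,

$$d_s(g(\theta))=\frac{2(e^z-1)}{3\nu(1+3e^z)}=\frac{z}{6\nu}+O(z^2).$$

Take any i.i.d. gaps with $\mathbb E\sqrt T<\infty$, and set $\nu=\mathbb E\sqrt T/(6r)$, where $r$ is the common value of the $r_t$ in Lemma 4 below. By that lemma, beliefs converge to $(1/2,1/2)$ with probability tending to one as the prior approaches it. So this duopoly, at a suitable noise level, defeats every such schedule.

**Example 2 (One decision maker).** In an analytic problem with one player, no identification assumption is needed. Let $\bar q=g(\bar\theta)$. By (2),

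$$u^{s^*}(\bar q)=\sum_s\bar\theta(s)u^s(\bar q)\ge\sum_s\bar\theta(s)u^s(q^*)=u^{s^*}(q^*).$$

For almost every prior, a myopic agent on a Pareto schedule thus converges to an optimal action.

## 4. Proofs of Main Results

The letter $C$ denotes constants that may change between lines, and $\xi$ denotes a scalar standard normal variable. We use the bound

$$\Pr(|m+u\xi|\le y|m|)\le2y\qquad(m\ne0,\ u\in\mathbb R,\ y>0). \tag{3}$$

It is trivial for $y\ge1/2$ or $u=0$. Otherwise it holds because the density of $m+u\xi$ is at most $1/|m|$ on $[-|m|/2,|m|/2]$.

Let $J_t(s)=\sum_{k<k_t}|d_s(q^k)|^2$. The first lemma is standard, and it allows strategies to change between announcements.

**Lemma 1.** *Almost surely, $\theta_t$ converges to a belief with support $\{s:J_\infty(s)<\infty\}$, and $\sup_t\big(x_t(s)+J_t(s)/4\big)<\infty$ for all $s$. Under equilibrium play, $\bar\theta\in Z$.*

**Lemma 2.** *For $y>0$, let $\Phi(y)=\int_y^\infty\log|1-u^2|\,u^{-2}du$. Then*

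$$y\Phi(y)=(1+y)\log(1+y)+(1-y)\log|1-y|\ge\min\{1,y^2\}.$$

*In particular, $\Phi$ is positive, continuous and bounded, and $\Phi(0+)=0$. Moreover, for every complex $z\neq0$,*

$$\int_y^\infty\log|1-u^2/z^2|\,u^{-2}du\ge0. \tag{4}$$

*Proof.* After division by $y$, both sides of the identity are continuous, vanish at infinity, and have the same derivative for $y\ne1$. The middle expression vanishes at $0$. Its derivative is $\log|(1+y)/(1-y)|$, which is positive, and at least $2y$ when $y<1$. Finally, $|1-u^2/z^2|\ge|1-u^2/|z|^2|$, so the integral in (4) is at least $\Phi(y/|z|)/|z|$. ∎

### 4.1 Proof of Theorem 1

We show that $-\log|f(x_t^B)|$ is a supermartingale up to summable errors. The next lemma treats one update. The variable $\zeta$ is the step before the gap is rounded to an integer, and $\zeta'$ is the actual step.

**Lemma 3.** *Let $h$ be holomorphic near the closed disc of radius $2$, with $|h|\le1$ on that disc and $h(0)\ne0$. Suppose its zeros $z_j$ in the open unit disc number at most $N$, with multiplicity. Put $W=-\log|h|$ and $w=W(0)$.*

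*Let $\epsilon\ge0$ and $\ell\ge1$. Let $\zeta=\eta\epsilon/U$, where $\eta$ is a fair sign independent of the uniform variable $U$, and let $|\zeta'-\zeta|\le|\zeta|/(2\ell)$. Let $G$ be the event that $|\zeta-z_j|>|\zeta|/\ell$ for all $j$. Then $\Pr(G^c)\le4N/\ell$ and, for an absolute constant $C$,*

$$\mathbb E\big[W(\zeta');\,G,\ |\zeta|\le\tfrac12\big]\le w+C(w+N)\Big(\epsilon+\frac{1+\log\ell}{\ell}\Big). \tag{5}$$

*Proof.* The case $\epsilon=0$ is immediate. For $\epsilon>0$, put $D_j=|\zeta-z_j|/|\zeta|$. Then $D_j\ge|1-cU|$ with $c=|z_j|/\epsilon$. For $y<1/4$, the event $|1-cU|\le y$ is empty unless $c\ge3/4$, and it has probability at most $2y/c$. Hence

$$\Pr(D_j\le y)\le4y\qquad\text{for all }y>0. \tag{6}$$

This bounds $\Pr(G^c)$. In proving (5) we may assume $\epsilon\le1/2$, since otherwise its left side is zero.

Write $h(u)=h_0(u)\prod_j(u-z_j)$. On the circle of radius $2$ we have $|h_0|\le1$, and hence also inside it. So $H=-\log|h_0|$ is nonnegative and harmonic on the unit disc. By Harnack's inequality and interior estimates, its first and second derivatives are at most $CH(0)$ on $|u|\le3/4$. We also have

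$$w=H(0)+\sum_j\log\frac1{|z_j|},\qquad W(u)-w=H(u)-H(0)-\sum_j\log|1-u/z_j|, \tag{7}$$

and all terms in the first identity are nonnegative.

*The unrounded step.* The variable $|\zeta|$ has density $\epsilon u^{-2}$ on $[\epsilon,\infty)$. Symmetry cancels the linear term of $H$, so

$$\mathbb E[H(\zeta)-H(0);|\zeta|\le\tfrac12]\le CH(0)\,\mathbb E[\zeta^2;|\zeta|\le\tfrac12]\le C\epsilon H(0).$$

For each zero, symmetry and (4) give

$$\begin{aligned}-\mathbb E\big[\log|1-\zeta/z_j|;|\zeta|\le\tfrac12\big]&=-\frac\epsilon2\int_\epsilon^{1/2}\log|1-u^2/z_j^2|\,\frac{du}{u^2}\\&\le\frac\epsilon2\int_{1/2}^\infty\log\frac{1+u^2}{|z_j|^2}\,\frac{du}{u^2}\le C\epsilon\Big(1+\log\frac1{|z_j|}\Big).\end{aligned}$$

Adding these bounds and using (7), we obtain $\mathbb E[W(\zeta);|\zeta|\le\frac12]\le w+C\epsilon(w+N)$.

*Rounding.* On $G\cap\{|\zeta|\le1/2\}$ we have $|\zeta'|\le3/4$ and

$$|\zeta'-z_j|\ge|\zeta-z_j|\Big(1-\frac1{2\ell D_j}\Big)>0. \tag{8}$$

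Since $-\log(1-v)\le2v$ for $0\le v\le1/2$, it follows that

$$W(\zeta')\le W(\zeta)+\frac{CH(0)}\ell+\sum_j\frac1{\ell D_j}.$$

By (6), $\mathbb E[1/D_j;G]\le\int_0^\ell\min\{1,4/v\}\,dv\le4(1+\log\ell)$. Taking expectations and using $W\ge0$ proves (5). ∎

*Proof of Theorem 1.* We drop the superscript $B$. Cover $O$ by countably many real balls $\mathcal B=\{|x-c|<\rho\}$, with $\rho\le1$, such that $f$ has a bounded holomorphic extension to the complex ball of radius $8\rho$ about $c$. It suffices to treat the event $\bar x\in\mathcal B$ for one such ball. Rescale $f$ so that $|f|\le1$ on the complex ball.

*Step 1: a uniform bound on zeros.* For $x\in\overline{\mathcal B}$ and real vectors with $|a|,|b|\le\rho$, the function $h(u)=f(x+ua-u^2b)$ is holomorphic near $|u|\le2$. We use Gabrielov's theorem: the fibers of a compact semianalytic set under a coordinate projection have a bounded number of connected components (Gabrielov, 1968; Bierstone and Milman, 1988, Theorem 3.14).

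Apply it to the set of $(x,a,b,v,u)$ with $u,v\in\mathbb C$, $|u|,|v|\le1$ and $h(u)=v$. We obtain $N$ such that every nonconstant $h$ takes each value $v$ at no more than $N$ points of the unit disc. A zero of order $m$ splits into $m$ distinct solutions of $h=v$ for small $v\ne0$. So whenever $h(0)\neq0$, the function $h$ has at most $N$ zeros in the open unit disc, with multiplicity.

*Step 2: one update.* Write $\xi_t=\eta_t\hat\xi_t$, where $\eta_t$ is the sign of the first coordinate of $\xi_t$. Given $\mathcal F_t$, the variables $\eta_t,\hat\xi_t,U_t$ are independent. Put

$$\sigma_t^2=\sum_{s\in B}|d_s(q_t)|^2,\qquad\kappa_t=\frac{\sigma_t(1+|\hat\xi_t|)}\rho,\qquad a_t(s)=\frac{\langle d_s(q_t),\hat\xi_t\rangle}{\kappa_t},\qquad b_t(s)=\frac{|d_s(q_t)|^2}{2\kappa_t^2},$$

with $a_t=b_t=0$ if $\sigma_t=0$. Then $|a_t|,|b_t|\le\rho$. Define

$$\epsilon_t=\kappa_t\sqrt{\ell_t},\qquad\zeta_t=\eta_t\epsilon_t/U_t,\qquad\zeta_t'=\eta_t\kappa_t\sqrt{T_t}.$$

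Since $1\le T_tU_t^2/\ell_t\le1+1/\ell_t$, we have $|\zeta_t'-\zeta_t|\le|\zeta_t|/(2\ell_t)$. Equation (1) becomes $x_{t+1}=x_t+\zeta_t'a_t-\zeta_t'^2b_t$.

On $E_t=\{x_t\in\mathcal B,\ f(x_t)\ne0\}$, apply Lemma 3 to $h(u)=f(x_t+ua_t-u^2b_t)$, conditionally on $\mathcal F_t$ and $\hat\xi_t$. Let $G_t$ be the event in that lemma, and declare that $G_t$ holds outside $E_t$. Set

$$\Gamma_t=G_t\cap\{|\zeta_t|\le\tfrac12\}\cap\{x_{t+1}\in\mathcal B\}.$$

By (8), $E_t\cap\Gamma_t\subseteq E_{t+1}$.

Fix $t_0$. For $t\ge t_0$, let $V_t=-\log|f(x_t)|$ on $E_{t_0}\cap\Gamma_{t_0}\cap\dots\cap\Gamma_{t-1}$, and let $V_t=0$ elsewhere. Averaging (5) over $\hat\xi_t$ gives

$$\mathbb E[V_{t+1}+N\mid\mathcal F_t]\le(1+\beta_t)(V_t+N),\qquad\beta_t=C\Big(\sigma_t\sqrt{\ell_t}+\frac{1+\log\ell_t}{\ell_t}\Big).$$

As in Robbins and Siegmund (1971), $(V_t+N)/\prod_{j=t_0}^{t-1}(1+\beta_j)$ is a nonnegative supermartingale given $\mathcal F_{t_0}$. Thus, almost surely and for all $t_0$, the sequence $V_t$ is bounded if $\sum_t\beta_t<\infty$.

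*Step 3: the errors are summable.* We work on the event $\{B\subseteq[\bar\theta],\ \bar x\in\mathcal B\}$. By Lemma 1, $\sum_tT_t\sigma_t^2<\infty$, so $T_t\sigma_t^2\ge1$ occurs only finitely often. On the other hand,

$$\Pr(T_t\sigma_t^2\ge1\mid\mathcal F_t)\ge\min\{1,\sigma_t\sqrt{\ell_t}\}.$$

Lévy's conditional Borel–Cantelli lemma therefore gives $\sum_t\sigma_t\sqrt{\ell_t}<\infty$, and so $\sum_t\beta_t<\infty$. We also have

$$\Pr(|\zeta_t|>\tfrac12\mid\mathcal F_t)\le C\sigma_t\sqrt{\ell_t},\qquad\Pr(G_t^c\mid\mathcal F_t)\le4N/\ell_t.$$

By the same lemma, $\Gamma_t$ holds for all large $t$.

If $f(x_t)\ne0$ infinitely often, choose $t_0$ such that $E_{t_0}$ and all $\Gamma_t$ with $t\ge t_0$ hold. Then $-\log|f(x_t)|=V_t$ is bounded for $t\geq t_0$, so $f(\bar x)\ne0$. ∎

### 4.2 Proof of Theorem 2

By Theorem 1, it remains to exclude landing on the relevant sets in finite time.

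(i) Let $\theta^\dagger\in Z\setminus\{\theta^*\}$ have log-odds $x^\dagger$. Since the prior is generic, some $s\in[\theta^\dagger]\setminus\{s^*\}$ has $x_1(s)\ne x^\dagger(s)$. Put

$$z_t=x_t(s)-x^\dagger(s). \tag{9}$$

Given $\mathcal F_t$ and $T_t$, the variable $z_{t+1}$ either equals $z_t$ or has a density. Hence $z_t\neq0$ for all $t$, almost surely. Theorem 1 with $B=\{s\}$ gives $\Pr(\bar\theta=\theta^\dagger)=0$. Since $Z$ is countable, the claim follows.

(ii) Fix a nonempty $B\subseteq S\setminus\{s^*\}$ and let $A=B\cup\{s^*\}$. For $x\in\mathbb R^B$, put $f(x)=\sum_{s\in B}|d_s(g(\theta))|^2$, where $\theta$ has support $A$ and log-odds $x$. If $f\equiv0$, then (2) holds on $\{[\bar\theta]=A\}$ by continuity. Otherwise, since $f$ is analytic, the set $\mathcal N=\{x\in\mathbb R^{S\setminus\{s^*\}}:f(x^B)=0\}$ is Lebesgue null.

For fixed $(T_t,\xi_t)$, equation (1) defines an analytic map $\Psi:x_t\mapsto x_{t+1}$ that differs from the identity by a bounded function. By Brouwer's theorem $\Psi$ is onto. By Sard's theorem its Jacobian determinant is then not identically zero. So $\Psi$ is a local diffeomorphism outside a null set, and preimages of null sets under $\Psi$ are null.

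The law of $(T_t,\xi_t)_{t\ge1}$ does not depend on the prior. Fubini's theorem now shows that, for almost every prior, almost surely $x_t\notin\mathcal N$ for all $t$. But $[\bar\theta]=A$ implies $f(\bar x^B)=0$ by Lemma 1. By Theorem 1, this event has probability zero. There are finitely many sets $B$, and (2) is trivial when $[\bar\theta]=\{s^*\}$. ∎

### 4.3 Proof of Theorem 3

We first find a signal strength, depending on $t$, that draws the log-odds to zero. A game cannot refer to $t$, so we then encode $t$ in the vanishing probabilities of two other parameters.

**Lemma 4.** *For a light-tailed schedule, there are $r_t\in(0,1]$ and $p,\lambda,\delta\in(0,1)$ with the following property. Let $0<b\le\delta$, and let*

$$z_{t+1}=z_t+\sqrt{T_t}\,e_t\xi_t-\tfrac12T_te_t^2,$$

*where $\xi_t$ is scalar and $e_t$ is $\mathcal F_t$-measurable. Suppose that $\big||e_t|\,\mathbb E\sqrt{T_t}-r_t|z_t|\big|\le\delta|z_t|$ whenever $|z_t|\le b$. Then*

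$$\Pr(|z_t|\le b\lambda^{t-1}\text{ for all }t)\ge1-(|z_1|/b)^p.$$

*If the gaps are identically distributed, the $r_t$ can be taken equal.*

*Proof.* Let $X_t=R_t|\xi|$ and $\Lambda_t(r)=\mathbb E\log|1+rR_t\xi|=\frac12\mathbb E\log|1-r^2X_t^2|$. The function $u^{-2}\log|1-u^2|$ is integrable on $(0,\infty)$, and $\mathbb EX_t<\infty$. So for $0<a<1$, Fubini's theorem gives

$$2\int_a^1\Lambda_t(r)\frac{dr}{r^2}=\mathbb E[X_t\Phi(aX_t)]-\mathbb E[X_t\Phi(X_t)].$$

The $X_t$ are uniformly integrable and have a common positive mean. By Lemma 2, the first term on the right tends to zero as $a\to0$, uniformly in $t$. The second expectation is bounded away from zero, because a fixed compact subset of $(0,\infty)$ carries at least half of each $\mathbb EX_t$. Hence there are $c>0$ and $r_t\in(0,1]$ with $\Lambda_t(r_t)\le-c$ for all $t$.

Let $Y_t=\log|1+r_tR_t\xi|$. By (3) and $\mathbb ER_t=1$, we have $\sup_t\mathbb Ee^{|Y_t|/2}<\infty$. For a sufficiently small $p\le1/4$, it follows that

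$$\mathbb Ee^{pY_t}\le1-cp+Cp^2=:\varrho<1.$$

When $|z_t|\le b$, the hypothesis on $e_t$ gives

$$|z_{t+1}|\le|z_t|\big(|1\pm r_tR_t\xi_t|+\delta R_t|\xi_t|+2\delta R_t^2\big),$$

with an $\mathcal F_t$-measurable sign. Subadditivity of $v\mapsto v^p$ and Jensen's inequality yield $\mathbb E[|z_{t+1}|^p\mid\mathcal F_t]\le(\varrho+3\delta^p)|z_t|^p$. Choose $\delta$ so that $\lambda^p:=\varrho+3\delta^p<1$. Then $|z_t/\lambda^{t-1}|^p$, stopped when it first exceeds $b^p$, is a nonnegative supermartingale. The maximal inequality completes the proof. ∎

**Lemma 5.** *Let $D_s:\Delta(S)\to\mathbb R$ be continuous functions with $D_{s^*}=0$. There is a two-player game with unique equilibrium $g(\theta)=(\theta,\theta)$ and $d_s(g(\theta))=(0,D_s(\theta))$. Its payoffs are polynomial if the $D_s$ are.*

*Proof.* Give both players the strategy set $\Delta(S)$, and set

$$u_1^s(q)=q_1(s)-q_2(s)-\tfrac12|q_1|^2,\qquad u_2^s(q)=D_s(q_1)-|q_2-q_1|^2.$$

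The platform observes the payoffs, which carry independent standard normal noise. Under belief $\theta$, the strategy $q_1=\theta$ is strictly dominant, and player 2's unique best response is $q_2=q_1$. At that profile $u_1^s$ does not depend on $s$. ∎

*Proof of Theorem 3.* Let $S=\{s^*,1,2,3\}$ and $\theta^\dagger=(\frac12,\frac12,0,0)$. We will apply Lemma 5 with $D_1=e$ and $D_2=-D_3=v$, for functions $e\ge0$ and $v>0$. Write $z=x(1)$ and $c=-x(2)-x(3)$. The noise cancels in $c$, so

$$c_{t+1}=c_t+T_tv(\theta_t)^2.$$

Choose $n$ with $\Pr(T_1=n)>0$. Choose $\omega_2,\omega_3,\ldots\in[1,2]$, linearly independent over the rationals, with $\omega_t\to1$. Take $r_t,p,\lambda,\delta$ from Lemma 4 for the schedule $(T_t)_{t\ge2}$.

*An auxiliary process.* Start with $x_1(2),x_1(3)\in[1,2]$ and $|z_1|\le\delta$. Run (1) with the time-dependent coefficients

$$(e,v)=\big(0,\sqrt{-c/n}\big)\ \text{ for }t=1,\qquad(e,v)=\Big(\frac{r_t|z|}{\mathbb E\sqrt{T_t}},\sqrt{\omega_t}\Big)\ \text{ for }t\ge2. \tag{10}$$

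Condition on $T_1=n$. Then $z_2=z_1$, $c_2=0$, and $c_t=\sum_{j=2}^{t-1}T_j\omega_j$. Each of the following events has probability at least $3/4$, uniformly over the starting points with $|z_1|$ small enough:

1. $|z_t|\le\delta\lambda^{t-2}$ for all $t\ge2$. This is Lemma 4.
2. $T_j\le N_j$ for all $j\ge2$, for sufficiently large constants $N_j$.
3. $x_t(2),x_t(3)\le M-t/4$ for all $t\ge2$, for a sufficiently large constant $M$.

For the third event, note that $x_2(2),x_2(3)\le2+2|\xi_1|$. The later increments of these coordinates do not depend on the starting point, and the bound in Lemma 1 applies to them with $J_t\ge t-2$.

*Removing the dependence on time.* Define sets of full-support beliefs by

$$K_1=\{|z|\le\delta,\ \ x(2),x(3)\in[1,2]\},$$

$$K_t=\Big\{|z|\le\delta\lambda^{t-2},\ \ x(2),x(3)\le M-\tfrac t4,\ \ c=\sum_{j=2}^{t-1}n_j\omega_j\text{ for some integers }1\le n_j\le N_j\Big\}\quad(t\ge2).$$

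These sets are compact. They are pairwise disjoint, because $c<0$ only on $K_1$ and the $\omega_j$ are rationally independent. As $t\to\infty$, they approach $\theta^\dagger$ uniformly. Hence $K=\{\theta^\dagger\}\cup\bigcup_tK_t$ is compact, and each $K_t$ is relatively open in $K$.

Define $(e,v)$ on $K_t$ by (10), and set $(e,v)=(0,1)$ at $\theta^\dagger$. Both functions are continuous on $K$. By Tietze's theorem, extend them to $\Delta(S)$ with $e\ge0$ and $v>0$. Then add $\operatorname{dist}(\cdot,K)$ to $e$.

Since $v>0$, no fixed belief gives weight to $2$ or $3$. The edge spanned by $s^*$ and $1$ meets $K$ only at $\theta^\dagger$, so $e>0$ on the rest of that edge. This proves (a) and (b).

When $T_1=n$ and events 1–3 hold, the auxiliary belief lies in $K_t$ at every time $t$. By induction it coincides with the belief under equilibrium play. Thus $\Pr(\bar\theta=\theta^\dagger)\ge\Pr(T_1=n)/4$ on an open set of priors. ∎

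## 5. Extensions

**(1) Identically distributed gaps.** The growth of $\ell_t$ was used only to control rounding. When $Z$ is countable, the Gaussian noise does this instead.

**Proposition 2.** *There is an absolute constant $\ell_0$ such that Theorem 2(i) holds for the i.i.d. gaps $T_t=\lceil\ell/U_t^2\rceil$, whenever $\ell\ge\ell_0$.*

By Example 1, any i.i.d. schedule with this guarantee must have $\mathbb E\sqrt T=\infty$. Proposition 2 attains the guarantee with a moment that diverges only logarithmically.

**(2) Strategy updates between announcements.** Suppose players apply a deterministic update $q^{k+1}=F(\theta^{k+1},q^k)$ in every stage, as in WAO, where $\theta^k$ is the posted belief. Assume that, for constants $C,\beta>0$,

$$|q^{k_t+j}-g(\theta_t)|\le C(1+j)^{-\beta}\qquad(0\le j<T_t). \tag{11}$$

Uniform contractions satisfy (11). Simultaneous best response in the Cournot duopoly is one example. Under stronger assumptions on the game and the gaps, learning remains complete.

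**Proposition 3.** *Suppose that (11) holds, that $Q$, $g$ and the $d_s$ are semialgebraic, and that $Z$ is finite. If $(\log T_t)/t\to\infty$ almost surely, then $\bar\theta=\theta^*$ almost surely, for every generic prior.*

The Pareto schedule with $\ell_t=t!$ therefore satisfies the conclusions of Theorem 2 and Proposition 3 simultaneously.

## 6. Concluding Remarks

The update stages do not affect which beliefs are fixed, but they can decide which fixed beliefs are reached. Gaps with tail index $1/2$ exclude countable and proper analytic sets of wrong limits. Every announcement remains the exact posterior, and no player is asked to explore.

Our results concern Gaussian noise and almost sure limits. We have not bounded the payoff lost during long gaps, and it would be useful to know the least loss compatible with a game-independent guarantee. We also leave open whether Theorem 2(ii) extends to analytic strategy updates that run between announcements.

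## Appendix A. Supplementary Proofs

*Proof of Lemma 1.* We have $x_t(s)=x_1(s)+M_t-J_t(s)/2$. Here $M_t=\sum_{k<k_t}\langle d_s(q^k),\varepsilon^k\rangle$, and $\varepsilon^k$ is the standardized noise. Indexed by stages, this sum is a square-integrable martingale with predictable variation $\sum_k|d_s(q^k)|^2$. So $M_t$ converges when $J_\infty(s)<\infty$, and $M_t/J_t(s)\to0$ otherwise (Durrett, 2019, Section 4.5). This proves the first sentence of the lemma. Under equilibrium play $q^k\to g(\bar\theta)$, so $J_\infty(s)<\infty$ forces $d_s(g(\bar\theta))=0$. ∎

*Proof of Proposition 1.* Choose a positive integer $m$ with $n:=2m-1>4L$. Apply Lemma 5 with $S=\{s^*,1,2\}$ and

$$D_1=-D_2=9^m\big(\theta(1)\theta(2)-\theta(s^*)^2\big)^m.$$

These functions are nonzero at $\theta^*$. Let $u=x(1)+x(2)$. Since $\theta(1)\theta(2)-\theta(s^*)^2=\theta(s^*)^2(e^u-1)$, we can write $D_1^2=\chi(x)u^{2m}$, with $\chi$ continuous and $\chi(0)=1$. Choose a square $\mathcal O=(-r,r)^2$ on which $1/2\le\chi\le2$. The noise cancels in $u$, so

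$$u_{t+1}=u_t-T_tD_1(\theta_t)^2=u_t\big(1-\chi(x_t)T_tu_t^n\big).$$

Take any prior with $x_1\in(-r/4,r/4)^2$ and $0<u_1<\min\{r^2/8,(2/n)^{1/n}\}$. Let $\tau$ be the first $t$ with $x_t\notin\mathcal O$. We claim that $u_t>0$ and $u_t^{-n}\ge nk_t/2$ for all $t\le\tau$. This holds at $t=1$. If it holds at $t<\tau$, then $\chi T_tu_t^n\le4L/n<1$. Hence $u_{t+1}>0$, and Bernoulli's inequality gives

$$u_{t+1}^{-n}\ge u_t^{-n}+n\chi T_t\ge nk_{t+1}/2.$$

Consequently $J_t(1)=J_t(2)=u_1-u_t\le u_1<r/2$ for $t\le\tau$. The martingale parts of $x_t(1)$ and $x_t(2)$ are $M_t$ and $-M_t$, with $\mathbb EM_{t\wedge\tau}^2\le u_1$. Exit from $\mathcal O$ requires $|M_\tau|\ge r/2$. By Doob's inequality this has probability at most $4u_1/r^2\le1/2$. If there is no exit, $\bar\theta$ has full support, so $g(\bar\theta)\ne q^*$. ∎

*Proof of Proposition 2.* Let $\gamma(v)=\mathbb E\log|1+\sqrt v\,\xi|$. Differentiating the Gaussian density gives

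$$\gamma'(v)=\frac1{4v}\,\mathbb E\big[(\xi^2-1)\log|1-v\xi^2|\big].$$

For $v\le1$ the expectation is $O(v)$. Indeed, on $\{v\xi^2\le1/2\}$ the logarithm is at most $2v\xi^2$ in absolute value. The complement has probability $O(v^2)$, and there Cauchy–Schwarz and (3) apply. For $v\ge1$ the expectation is $O(1)$, since the logarithm can be replaced by $\log|1/v-\xi^2|$. Thus $|\gamma'(v)|\le C\min\{1,1/v\}$.

Let $\epsilon=\sigma\sqrt\ell$. By Lemma 2,

$$\mathbb E\gamma(\epsilon^2/U^2)=\tfrac12\mathbb E\big[\epsilon|\xi|\,\Phi(\epsilon|\xi|)\big]\ge c\min\{1,\epsilon^2\}$$

for an absolute constant $c>0$. Replacing $\epsilon^2/U^2$ by $\sigma^2T$ increases it by at most $\epsilon^2/\ell$. This changes $\gamma$ by at most $C\min\{1,\epsilon^2\}/\ell$. For $\ell\ge\ell_0:=\max\{1,C/c\}$, rescaling gives

$$\mathbb E\log|z+\sigma\sqrt T\,\xi|\ge\log|z|\qquad(z\ne0,\ \sigma\ge0). \tag{12}$$

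Take $s$ and $z_t$ as in (9), and put $\sigma_t=|d_s(q_t)|$. Let $\widetilde\Pr$ be the law under which the observations have mean $(m^s+m^{s^*})/2$. Under this law, $z_{t+1}-z_t$ is conditionally distributed as $\sigma_t\sqrt T\xi$. On $\mathcal F_t$,

$$d\Pr/d\widetilde\Pr=\exp\big(-(z_t-z_1)/2-J_t(s)/8\big).$$

Hence $\Pr\le e^M\widetilde\Pr$ on the event $\{\sup_t|z_t|\le M\}$. It therefore suffices to show $\widetilde\Pr(z_t\to0)=0$, and we now work under $\widetilde\Pr$.

Put $V_t=\log^+(1/|z_t|)$ and $\beta_t=\mathbb E[\log^+|z_{t+1}|\mid\mathcal F_t]$. By (12), $\mathbb E[V_{t+1}\mid\mathcal F_t]\le V_t+\beta_t$. As in Section 4.1, $V_t$ is almost surely bounded on $\{\sum_t\beta_t<\infty\}$.

A step exceeds $1$ in absolute value with conditional probability at least $c'\min\{1,\sigma_t\}$, for a constant $c'>0$. So $z_t\to0$ implies $\sum_t\sigma_t<\infty$, almost surely. A step exceeds $y$ in absolute value with conditional probability at most $C\sigma_t\sqrt\ell/y$. So $\beta_t\le C\sigma_t\sqrt\ell$ whenever $|z_t|\le1/2$. Thus $V_t$ is almost surely bounded on $\{z_t\to0\}$, and that event is null. ∎

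*Proof of Proposition 3.* We use the Łojasiewicz inequality (Bochnak et al., 1998, Corollary 2.6.7). If $f,h$ are continuous semialgebraic functions on a compact semialgebraic set and $f^{-1}(0)\subseteq h^{-1}(0)$, then $|h|^N\le C|f|$ for some $N$ and $C$. In particular, each $d_s$ is Hölder continuous.

By (11), the last profile of batch $t$ tends to $g(\bar\theta)$. Lemma 1 then gives $\bar\theta\in Z$. Fix $\theta^\dagger\in Z\setminus\{\theta^*\}$, and take $s$ and $z_t$ as in (9).

Given $\mathcal F_t$ and $T_t$, the variable $z_{t+1}$ has law $N(z_t-v_t/2,v_t)$, where $v_t=J_{t+1}(s)-J_t(s)$. So $z_t\ne0$ for all $t$, almost surely. When $v_t\le1$,

$$\Pr(|z_{t+1}|\le y|z_t|\mid\mathcal F_t,T_t)\le4y.$$

This follows from (3) if $v_t\le|z_t|$. Otherwise $\sqrt{v_t}\ge|z_t|$, and it follows from the bound on the Gaussian density. The variables $\mathbf 1\{v_t\le1\}\log^+|z_t/z_{t+1}|$ thus have bounded conditional second moments. By the martingale strong law, their partial sums are $O(t)$ almost surely.

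Now work on $\{\bar\theta=\theta^\dagger\}$, where $v_t\to0$. There $|z_t|\ge e^{-O(t)}$, and hence $|\theta_t-\theta^\dagger|\ge e^{-O(t)}$. The function $\sum_{s'}\theta(s')|d_{s'}(g(\theta))|^2$ has an isolated zero at $\theta^\dagger$. By the Łojasiewicz inequality, for each large $t$ there is a parameter $s_t$ with

$$\theta_t(s_t)\ge e^{-O(t)}\quad\text{and}\quad|d_{s_t}(g(\theta_t))|\ge e^{-O(t)}. \tag{13}$$

By (11), Hölder continuity and $(\log T_t)/t\to\infty$, we also have $|d_{s_t}(q^k)|\ge e^{-O(t)}$ throughout the second half of batch $t$. Therefore $J_{t+1}(s_t)\ge T_te^{-O(t)}\ge e^t$ for large $t$.

Among any $|S|+1$ consecutive indices there are $t<t'$ with $s_t=s_{t'}$. Lemma 1 then gives $\log\theta_{t'}(s_{t'})\le O(1)-e^t/4$. For large $t$ this contradicts (13). Hence $\Pr(\bar\theta=\theta^\dagger)=0$. ∎
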